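\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Instance Shrinking with Nearly Optimal Overhead:\\ Kernel Separation and the Margin Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instance shrinking speeds up training by skipping instances that the model already handles, but deciding what to skip also costs computation. We determine, up to logarithmic factors, how much can be saved, overhead included, when the task is to separate $N$ instances with a black-box kernel bounded by $1$. Suppose that some unit vector has margins $0<m_1\le\dots\le m_N$ on the instances, and let $Q$ be the number of pairs $l\le i$ with $l\,m_lm_i\le1$. We give a randomized algorithm that is told nothing about the margins and finds a separating kernel expansion with $Q\polylog N$ kernel evaluations. It screens instances with a chain of lightweight \emph{Assistants}. Conversely, for large $N$ and every such profile with $m_N$ below an absolute constant, every algorithm that outputs a separating kernel expansion needs $\Omega(Q/\log N)$ evaluations on some data set with at least these margins. The classical bound $O(N\min\{N,m_1^{-2}\})$ is the case of equal margins. For evenly spread margins it is $N^2$, whereas $Q=\Theta(N^{3/2})$. Given the target margin $(1-\epsilon)m_1$, the algorithm attains it at an extra factor $O(\epsilon^{-2})$. For separable distributions whose margin has bounded density, a variant learns to error $\epsilon$ in time $\Ot(\epsilon^{-4})$, where the best previous guarantee we know is $\Ot(\epsilon^{-5})$.
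\end{abstract}

\section{Introduction}

In many training sets a few instances lie near the decision boundary, and the others are classified with room to spare. Instance shrinking withholds computation from the easy ones. The idea comes from solvers for support vector machines (SVMs)~\cite{joachims,hsieh}, and Zhang, Yu and Dhillon~\cite{autoassist} carried it to deep networks. They also identified its main obstacle: discovering that an instance is easy costs about as much as training on it. Their AutoAssist framework therefore lets a lightweight model, the \emph{Assistant}, screen instances for the expensive model, the \emph{Boss}. Their analysis shows that skipping small gradients preserves the $O(1/k)$ rate of SGD on strongly convex problems. It leaves open how much work can be saved once the screening is paid for.

We answer this question for separable kernel classification. The obstacle is acute there, since one evaluation of the Boss costs a kernel evaluation for every support vector. The standard guarantee for $N$ instances with smallest margin $\gamma$ is $O(N\min\{N,\gamma^{-2}\})$ kernel evaluations~\cite{novikoff,sbp}. It charges the easiest instance as much as the hardest one, so it cannot express any gain from shrinking.

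We show that the cost is governed by the whole \emph{margin profile} $m=(m_1\le\dots\le m_N)$, through the count
\begin{equation}\label{eq:Q}
Q(m)=\#\{(l,i):\ 1\le l\le i\le N,\ \ l\,m_l\,m_i\le 1\}.
\end{equation}
The kernel is bounded by $1$ and accessed as a black box throughout. Our contributions are the following.
\begin{itemize}
\item We give an algorithm that finds a separating hyperplane with $Q(m)\polylog N$ kernel evaluations, with probability $9/10$. This includes building and running its Assistants. It does not know $m$, and the bound has no further dependence on the smallest margin (Theorem~\ref{thm:upper}).
\item For every profile with $N\ge2^{18}$ and $m_N\le2^{-9}$, we prove that any algorithm returning a separating kernel expansion needs $\Omega(Q(m)/\log N)$ evaluations in the worst case over data sets with that profile (Theorem~\ref{thm:lower}). So on these profiles no shrinking rule can improve on ours by more than logarithmic factors.
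\item Given a lower bound $\gamma$ on the smallest margin, a variant has total running time $\Ot(\gamma^{-1}\sum_i1/m_i+\gamma^{-4})$ (Theorem~\ref{thm:time}). We derive faster guarantees for SVM training with a given target margin, and for learning under a margin condition (Section~\ref{sec:cons}).
\end{itemize}

\section{Related Work}

The kernel perceptron makes at most $\gamma^{-2}$ updates~\cite{novikoff}, and each needs one row of the kernel matrix. Coreset methods~\cite{gj} and the stochastic batch perceptron~\cite{sbp} approximate the maximum margin with the same dependence on $N$ and $\gamma$. The learning time of the latter is the best published one that we know for black-box kernels. Sublinear methods~\cite{chw} need access to the features or a special kernel. Lower bounds on kernel evaluations are known in terms of the norm of the predictor or the regularization parameter~\cite{cms}, and for ridge regression and clustering~\cite{fwy}. These bounds do not depend on the margin profile, although margin distributions have long been used to explain generalization~\cite{sfbl}.

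Safe screening and working set methods~\cite{ogawa,blitz} give correctness guarantees for shrinking. Their tests evaluate the current model on the candidate instances, which is the overhead we want to avoid. Cascades and early stopping of a sum~\cite{vj,decoste,py} evaluate a model cheaply on easy inputs. Our chain of Assistants is a cascade in this sense.

We build the Assistants with known tools. These are discrepancy-based coresets~\cite{pt,kl}, in particular the self-balancing walk~\cite{als} and kernel halving~\cite{dm,lowrank}, arranged in dyadic blocks as in~\cite{bs}. A perceptron threshold that scales with the norm of the model appears in~\cite{gentile}. What is new here is the quantity~\eqref{eq:Q}, the rule that trains the Boss so that it stays cheap to screen, and the matching lower bound.

\section{Smallest margin \textit{vs} margin profile}

\subsection{Shrinking in kernel machines}

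Let $(x_i,y_i)$, $i\in[N]$, be instances with labels $y_i\in\{\pm1\}$, and let $\phi$ be a feature map into a Hilbert space with $\|\phi\|\le1$. Put $z_i=y_i\phi(x_i)$. An algorithm sees the data only through \emph{kernel evaluations}, each of which returns one number $\ip{z_i}{z_l}$. It may store these numbers. It outputs the coefficients of a \emph{kernel expansion} $w=\sum_i\alpha_iz_i$, whose margin is $\min_i\ip{w}{z_i}/\|w\|$. In running times, a kernel evaluation and an operation on real numbers each take unit time. The notation $\Ot$ hides factors polylogarithmic in $N$ and in the inverse margin and accuracy parameters.

\subsection{The price of an instance}

A \emph{profile} is a sequence $0<m_1\le\dots\le m_N\le1$. Define
\[
b_i=\#\{l\le i: l\,m_lm_i\le1\},\qquad N_j=\#\{i:m_i\le2^{-j}\},\qquad c_j=\#\{l\in[N]: l\,m_l\le2^j\}
\]
for $i\in[N]$ and $j\ge0$. Thus $Q(m)=\sum_ib_i$. Since $l\,m_l$ increases with $l$, each of the three sets is an initial segment of $[N]$.

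\begin{lemma}\label{lem:Q}
(a) $1\le b_i\le\min\{i,1/(m_1m_i)\}$ and $c_j\ge1$. (b) $N_jc_j\le2Q(m)$. (c) $Q(\epsilon m)\le2Q(m)/\epsilon^2$ for $0<\epsilon\le1$.
\end{lemma}
\begin{proof}
Part (a) is immediate. For (b), if $i\le N_j$ and $l\le c_j$, then $\min\{i,l\}\,m_lm_i\le l\,m_l2^{-j}\le1$. So the unordered pair $\{i,l\}$ is counted in $Q(m)$. For (c), if $b_i<l\le i$, then $l\,m_lm_i\ge l\,m_{b_i+1}m_i>l/(b_i+1)$. Such an $l$ is counted for the profile $\epsilon m$ only if $l<(b_i+1)/\epsilon^2\le2b_i/\epsilon^2$.
\end{proof}

By (a), $Q(m)$ never exceeds the classical bound. It is often polynomially smaller, as the following orders of magnitude show.
\begin{center}
\begin{tabular}{lll}
\toprule
Profile & $N\min\{N,m_1^{-2}\}$ & $Q(m)$\\
\midrule
all margins equal to $\gamma$ & $N\min\{N,\gamma^{-2}\}$ & $N\min\{N,\gamma^{-2}\}$\\
$\gamma^{-2}\le N/2$ margins equal to $\gamma$, the rest constant & $N\gamma^{-2}$ & $N\gamma^{-1}+\gamma^{-4}$\\
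$m_i\asymp i/N$ & $N^2$ & $N^{3/2}$\\
$m_i\asymp (i/N)^{1/\nu}$, fixed $\nu>0$ & $N^{1+\min\{1,2/\nu\}}$ & $N^{1+1/(1+\nu)}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Screening and computational overhead}

Informally, $b_i$ is the cost of evaluating the Boss to precision $m_i$. Our Boss will have coefficients with $\sum_l\alpha_lm_l=\Ot(1)$. Keep the terms of the $b$ hardest instances. The other terms have total weight about $1/m_{b+1}$, and discrepancy methods compress them to about $1/(m_{b+1}m_i)$ terms with error $m_i$. The two counts balance at $b\approx b_i$. In the second row of the table, a Boss with about $\gamma^{-2}$ terms is screened by an Assistant with about $\gamma^{-1}$ terms.

Precision $m_i$ suffices only if the \emph{current Boss} has margin about $m_i$ on instance $i$. A perceptron need not have this property, and the algorithm does not know which instances are easy. Section~\ref{sec:alg} resolves this difficulty.

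\section{Theoretical Analysis}

We treat a general target margin $\rho\in[0,1)$. The case $\rho=0$ asks for any separating hyperplane.

\begin{property}\label{prop}
There are a unit vector $u$ and a permutation $\pi$ of $[N]$ such that $\ip{u}{z_{\pi(i)}}\ge\rho+m_i$ for all $i$.
\end{property}

When this holds with $\rho=0$, we say that the data have margin profile $m$.

\begin{theorem}\label{thm:upper}
There is a randomized algorithm, given only $N\ge2$, $\rho$ and access to the kernel, with the following guarantee. If Property~\ref{prop} holds for a profile $m$, then with probability at least $9/10$ the algorithm returns a kernel expansion of margin greater than $\rho$, using $Q(m)\polylog N$ kernel evaluations and time polynomial in $N$ and $1/m_1$.
\end{theorem}

\begin{theorem}\label{thm:time}
Suppose that Property~\ref{prop} holds, and that $\rho$ and a number $0<\gamma\le m_1$ are given. With probability at least $9/10$, a variant of the algorithm returns a kernel expansion of margin greater than $\rho$, with $\Ot(\gamma^{-2})$ terms, in time
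\[
\Ot\Big(\frac1\gamma\sum_{i=1}^N\frac1{m_i}+\frac1{\gamma^4}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $N\ge2^{18}$, and let $m$ be any profile with $m_N\le2^{-9}$. Suppose that a randomized algorithm, which may depend on $m$, returns with probability at least $2/3$ a kernel expansion of positive margin on every data set with margin profile $m$. Its coefficients may have any signs. Then its worst-case number of kernel evaluations on these data sets is at least
\[
\frac{Q(m)}{2^{16}(1+\ln N)}.
\]
\end{theorem}

Some upper limit on the margins is needed in Theorem~\ref{thm:lower}: if $m_1>1/\sqrt2$, then $w=z_1$ separates the data. We prove Theorems~\ref{thm:upper} and~\ref{thm:time} in Section~\ref{sec:alg}. For the lower bound, we hide one entry in the block of the kernel matrix that joins hard instances to easier ones, and show that almost all placements of this entry defeat any given expansion.

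\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $n$ to maximize $nb_n$, and put $b=b_n$. Then $Q(m)\le nb(1+\ln N)$. Also $b\ge b_N\ge2^{18}$, since $nb\ge Nb_N$. Set
\[
t=m_n,\qquad \mu=m_b,\qquad k=\lfloor b/2^{12}\rfloor,\qquad \theta=\min\{1/8,\ \mu k\}.
\]
We have $\mu\le t\le2^{-9}$ and $b\mu t\le1$. Hence
\begin{equation}\label{eq:par}
k\ge64,\qquad \mu^2k\le\mu tk\le2^{-12},\qquad 64\mu tk\le\theta.
\end{equation}

\emph{The data.} Call the indices $1,\dots,k$ \emph{hard}, the indices $k+1,\dots,n-1$ \emph{middle}, and the indices $n,\dots,N$ \emph{easy}. There are $q\ge n/2$ middle indices. Take orthonormal vectors $e$, $v$, $f_a$ ($a$ hard) and $p_i$ ($i$ middle), and let $\bar f$ be the mean of the $f_a$. The base data set is
\[
z_a=\tfrac12(f_a-\bar f)+2\mu(2v-e),\qquad z_i=2te+\tfrac12p_i,\qquad z_l=\tfrac12e
\]
for hard $a$, middle $i$ and easy $l$. Let $K_0$ be its Gram matrix. For a middle $i$ and a hard $a$, the data set $(i,a)$ is obtained by replacing $z_i$ with
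\[
2te-2\theta(f_a-\bar f)-\tau v+\sigma p_i,\qquad \tau=\frac{\theta}{4\mu k}\le\frac14,\qquad \sigma=\sqrt{\tfrac14-4\theta^2\|f_a-\bar f\|^2-\tau^2}\ge\frac1{\sqrt8}.
\]
All vectors have norm at most $1$, and the norm of $z_i$ is unchanged. Its inner product with a hard $z_{a'}$ changes by
\[
-\theta\big(\mathbf 1\{a'=a\}-1/k\big)-4\mu\tau=-\theta\,\mathbf 1\{a'=a\}.
\]
Its other inner products do not change. So the Gram matrix of the data set $(i,a)$ is $K_0$ with $\theta$ subtracted from the entries $(i,a)$ and $(a,i)$.

Since $\sigma>\tau$, the unit vector $u=(e+v+p_i)/\sqrt3$ has margin at least $\mu$ on hard instances, at least $t$ on middle ones, and $1/(2\sqrt3)\ge m_N$ on easy ones. Every data set $(i,a)$ therefore has margin profile $m$.

\emph{One coefficient vector separates at most a quarter of the data sets.} Fix $\alpha\in\mathbb R^N$ and put $g=K_0\alpha$. Then $\alpha$ separates the data set $(i,a)$ exactly when
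\begin{equation}\label{eq:valid}
g_i>\theta\alpha_a,\qquad g_a>\theta\alpha_i,\qquad g_l>0\quad(l\ne i,a).
\end{equation}
If all the pairs satisfying~\eqref{eq:valid} share an index, their fraction is at most $\max\{1/k,1/q\}\le1/4$. Otherwise two of them are disjoint, and so all entries of $g$ are positive.

In that case let $w=\sum_l\alpha_lz_l$ in the base data set. Let $\bar\alpha$ and $\bar g$ be the averages of $\alpha$ and $g$ over the hard indices. Put $W=\ip we$ and $V=\ip wv=4\mu k\bar\alpha$. For easy $l$, hard $a$ and middle $i$,
\[
g_l=W/2,\qquad g_a=(\alpha_a-\bar\alpha)/4+\bar g,\qquad \bar g=2\mu(2V-W),\qquad g_i=2tW+\alpha_i/4.
\]
Positivity gives $0<W<2V$. Thus $\bar\alpha>0$ and $\bar g<16\mu^2k\bar\alpha$. By~\eqref{eq:par},
\[
\alpha_a>\bar\alpha-4\bar g\ge\bar\alpha/2\quad\text{for every hard }a,\qquad 2tW<16\mu tk\bar\alpha\le\theta\bar\alpha/4.
\]
If $(i,a)$ satisfies~\eqref{eq:valid}, then $g_i>\theta\bar\alpha/2$. This forces $\alpha_i>\theta\bar\alpha$, and hence $g_a>\theta^2\bar\alpha$. By Markov's inequality, the fraction of hard indices with the last property is at most
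\[
\frac{\bar g}{\theta^2\bar\alpha}<\frac{16\mu^2k}{\theta^2}=\max\{1024\mu^2k,\ 16/k\}\le\frac14.
\]

\emph{The algorithm must find the entry.} Draw $(i,a)$ uniformly, and fix the random bits of an algorithm that makes at most $qk/4$ evaluations. Run it on $K_0$, stopping it if it exceeds this number. It reads the entry $(i,a)$ or $(a,i)$ with probability at most $1/4$. If it reads neither, it behaves identically on the data set $(i,a)$. Its output on $K_0$ separates that data set with probability at most $1/4$. It thus succeeds with probability at most $1/2$. Averaging over the random bits shows that more than $qk/4\ge nb/2^{16}$ evaluations are necessary.
\end{proof}

\section{Learning with a Chain of Assistants}\label{sec:alg}

For the analysis, relabel the instances so that $\pi$ is the identity. The Boss is a kernel expansion $w$, initially zero. Define
\[
r=\sqrt{1+\|w\|^2},\qquad s_i=\ip w{z_i}-\rho r.
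\]
If every \emph{slack} $s_i$ is positive, then $w$ has margin greater than $\rho$.

Each instance sits at one of the levels $0,\dots,J$. Put $\delta_j=2^{-j-3}$ for all $j\ge0$. At a level $j<J$, Assistant $j$ estimates the slack to within $\delta_j$, and updates have the form $w\leftarrow w+\delta_jz_i$. At level $J$ we evaluate the instance's whole row of the kernel matrix and compute its slack exactly.

A run has a parameter $\beta\in(0,1)$. We set
\[
T=\Big\lceil\frac4{\beta\delta_J^2}\Big\rceil,\quad M=\lfloor\log_2T\rfloor+1,\quad \lambda=2\ln\frac{4T(T+N)}\beta,\quad \kappa=\big\lceil\log_2\big(J(2\lambda M+2)\big)\big\rceil.
\]
A run will make at most $T$ updates at the levels $j<J$ in total.

\subsection{Assistants for instance selection}

We use the following form of kernel halving~\cite{als,dm}. Appendix~\ref{app} includes a proof.

\begin{lemma}\label{lem:halve}
Let $\lambda\ge1$. Given a list of $2k$ of the vectors $z_i$, possibly with repetitions, a randomized procedure keeps $k$ entries. It takes time $O(k^2)$ and uses only kernel evaluations within the list. Each entry is kept with probability exactly $1/2$. With probability at least $1-2(k+N)e^{-\lambda/2}$,
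\begin{equation}\label{eq:halve}
\Big|\Big\langle\sum_{\rm list}z-2\sum_{\rm kept}z,\ z_i\Big\rangle\Big|\le2\lambda\qquad\text{for all }i\in[N].
\end{equation}
\end{lemma}

For $l<J$, \emph{stream $l$} is the sequence of instances used in updates at level $l$. A \emph{block} is a segment of a stream occupying positions $a2^b+1,\dots,(a+1)2^b$, for integers $a,b\ge0$. As soon as a block is complete, we halve it $b$ times in succession with fresh randomness. Each block is thus fixed before it is halved, even though the Assistants influence later updates. The binary expansion of the current length of a stream partitions it into at most $M$ blocks of distinct lengths.

Assistant $j$ is a kernel expansion $\hat w_j$ together with a number $\hat r_j$. It contains all level-$J$ updates exactly. For stream $l$, let $h=\max\{0,l-j-\kappa\}$. The Assistant ignores the blocks in the partition that are shorter than $2^h$. From every other block it takes the survivors of the first $h$ halvings, each with weight $2^h\delta_l$. We call these survivors its \emph{atoms}. Note that
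\begin{equation}\label{eq:h}
2^{-h}\le2^\kappa\delta_l/\delta_j,\qquad\text{and}\qquad 2^h\delta_l=\delta_{j+\kappa}\ \text{ if }h\ge1.
\end{equation}
Assistant $j$ is refreshed after each level-$J$ update, and whenever the length of a stream becomes a multiple of the corresponding $2^h$. Its atoms change only at these times. The number $\hat r_j$ is the value of $r$ at its last refresh, initially $1$. Its estimate of the slack is $\hat s_i=\ip{\hat w_j}{z_i}-\rho\hat r_j$.

Call a run \emph{accurate} if all its halvings satisfy~\eqref{eq:halve}.

\begin{lemma}\label{lem:acc}
A run is accurate with probability at least $1-\beta$. As long as all halvings have satisfied~\eqref{eq:halve}, every Assistant $j$ has $|\hat s_i-s_i|\le\delta_j$ for all $i$.
\end{lemma}
\begin{proof}
There are at most $T\sum_bb2^{-b}=2T$ halvings. Conditionally on the past, each fails with probability at most $2(T+N)e^{-\lambda/2}$. This gives the first claim.

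Streams with $h=0$ are represented exactly. For a stream with $h\ge1$, each retained block changes $\ip w{z_i}$ by at most $2\lambda\delta_l(1+2+\dots+2^{h-1})\le2\lambda\delta_{j+\kappa}$. The ignored blocks contain fewer than $2^h$ updates, and change it by at most $\delta_{j+\kappa}$. Since the last refresh, each stream has received fewer than $2^h$ updates. So $w$, and hence $r$, has moved by at most $J\delta_{j+\kappa}$. The total error is at most $J(2\lambda M+2)\delta_{j+\kappa}\le\delta_j$.
\end{proof}

\subsection{Training a Boss that is cheap to screen}

An instance at a level $j<J$ is \emph{flagged} if Assistant $j$ reports $\hat s_i\le\delta_j$. An instance at level $J$ is flagged if $s_i\le0$.

There are two responses to a flag. If the instance is easy, training on it improves the Boss and pushes the instance away from the boundary. If it is hard, it should move to a more expensive Assistant. We cannot tell which case holds, so we toss a coin. Its bias is set by integer \emph{quotas} $n_1,\dots,n_J\ge0$, which should be upper bounds on $N_1,\dots,N_J$. Put $n_0=N=N_0$.

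\medskip
\noindent\textbf{Algorithm 1: one run}
\begin{itemize}
\item \textbf{Input:} $\rho$, $J$, $\beta$ and quotas $n_1,\dots,n_J$
\item \textbf{Initialize:} $w=0$, $Y=0$, all instances at level $0$
\item While there is a flagged instance, pick one, say $i$ at level $j$:
\begin{itemize}
\item If $j<J$: with probability $1/(1+Jn_{j+1}\delta_j^2)$, set $w\leftarrow w+\delta_jz_i$ and $Y\leftarrow Y+\delta_j^2$. Otherwise move $i$ to level $j+1$.
\item If $j=J$: set $w\leftarrow w+\eta_tz_i$, where $\eta_t=\frac12t^{-2/3}$ and this is the $t$-th update at level $J$.
\item Halve the newly completed blocks and refresh the Assistants that are due.
\item If $Y>4/\beta$, give up.
\end{itemize}
\item \textbf{Return} $w$
\end{itemize}
\medskip

The test on $Y$ enforces the limit of $T$ updates at the levels $j<J$. Let $D_j$ be the number of instances that ever reach level $j$. For $j<J$, let $S_j$ be the number of distinct instances that are ever atoms of Assistant $j$.

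\begin{lemma}\label{lem:run}
Assume Property~\ref{prop}.
\begin{enumerate}
\item[(i)] For any quotas, an accurate run ends after $O(T+NJ+(\beta m_1)^{-3})$ iterations. If it returns $w$, then $w$ has margin greater than $\rho$.
\item[(ii)] If $n_j\ge N_j$ for all $j$, then with probability at least $1-4\beta$ the run is accurate, does not give up, and satisfies
\[
D_j\le4J^2n_j/\beta\quad(0\le j\le J),\qquad S_j\le200JM2^\kappa c_j/\beta\quad(0\le j<J).
\]
\end{enumerate}
Both statements remain true if the run is interrupted by a stopping rule.
\end{lemma}

\begin{proof}
For the analysis, stop the run at the end of the first iteration in which a halving violates~\eqref{eq:halve}. By Lemma~\ref{lem:acc}, every update at a level $j<J$ is then made on an instance with $s_i\le2\delta_j$. In an accurate run, every instance that is not flagged has $s_i>0$, so any returned $w$ has margin greater than $\rho$.

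\emph{The potential.} The quantity $\Phi=r-\ip uw$ is positive and starts at $1$. Consider an update $w\leftarrow w+\eta z_i$. By concavity of the square root, $r$ increases by at most
\[
\frac{2\eta\ip w{z_i}+\eta^2}{2r}=\eta\rho+\frac{\eta s_i+\eta^2/2}{r},
\]
while $\ip uw$ increases by at least $\eta(\rho+m_i)$. Recall that $r\ge1$. So $\Phi$ increases by at most $\frac52\delta_j^2-\delta_jm_i$ at a level $j<J$, and by at most $\frac12\eta_t^2-\eta_tm_i$ at level $J$. Let $X=\sum_i\alpha_im_i$, where $\alpha_i$ is the sum of the steps taken on instance $i$. Since $\frac12\sum_t\eta_t^2\le1$, we obtain
\begin{equation}\label{eq:XY}
X\le2+\tfrac52Y.
\end{equation}
After $t$ updates at level $J$ we have $X\ge m_1t^{1/3}/2$, and always $Y\le4/\beta+1$. There are at most $NJ$ moves between levels. This proves (i).

\emph{The coins.} Now assume $n_j\ge N_j$. Call $i$ \emph{hard for level $j$} if $m_i\le2^{-j-1}=4\delta_j$. There are $N_{j+1}$ such instances. Write $Y=Y_{\rm hard}+Y_{\rm easy}$, according to whether each update was made on an instance hard for its level. An update of the second kind has $\delta_j^2\le\delta_jm_i/4$, so
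\begin{equation}\label{eq:easy}
Y_{\rm easy}\le X/4.
\end{equation}
The number of coin tosses is bounded, and each coin is fresh. Hence, for every fixed set $I$ of instances and every $j<J$,
\begin{equation}\label{eq:coin}
\E[\text{moves of members of $I$ from level $j$}]=Jn_{j+1}\delta_j^2\ \E[\text{updates on members of $I$ at level $j$}].
\end{equation}
Take $I$ to be the instances hard for level $j$. Each moves at most once from that level, so the left side is at most $N_{j+1}\le n_{j+1}$. Level $j$ therefore contributes at most $1/J$ to $\E Y_{\rm hard}$. (If $n_{j+1}=0$, then $I$ is empty.) Thus $\E Y_{\rm hard}\le1$.

Inequalities~\eqref{eq:XY} and~\eqref{eq:easy} give $X\le\frac83(2+\frac52Y_{\rm hard})$. Consequently
\begin{equation}\label{eq:EX}
\E X\le12,\qquad\E Y\le4.
\end{equation}
Taking $I=[N]$ in~\eqref{eq:coin} now gives $\E D_{j+1}\le Jn_{j+1}\E Y\le4Jn_{j+1}$.

\emph{The size of the Assistants.} Fix $j<J$. Each update lies in at most $M$ completed blocks. Conditionally on the past at the time a block is completed, each of its entries survives $h$ halvings with probability $2^{-h}$. By~\eqref{eq:h}, the expected number of atoms ever used by Assistant $j$ that come from instances $i>c_j$ is at most
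\[
\frac{M2^\kappa}{\delta_j}\ \E\sum_{i>c_j}\alpha_i.
\]
For $i>c_j$ we have $m_i\ge m_{c_j+1}>2^j/(c_j+1)\ge1/(16c_j\delta_j)$. So $\sum_{i>c_j}\alpha_i\le16c_j\delta_jX$. The other instances number $c_j$. By~\eqref{eq:EX},
\[
\E S_j\le c_j+192M2^\kappa c_j\le200M2^\kappa c_j.
\]
Apply Markov's inequality to $Y$, to $D_1,\dots,D_J$ and to $S_0,\dots,S_{J-1}$. Each of these three groups contributes failure probability at most $\beta$, and Lemma~\ref{lem:acc} contributes another $\beta$. This proves (ii). None of the estimates is affected by stopping the run earlier.
\end{proof}

\subsection{Learning the quotas}

We start with quotas that are certainly large enough, and reduce a quota whenever its level spends too much. Put $J=\lceil\log_2N\rceil$, $\beta=1/(240J^3)$ and $S_J=N$. With this choice of $J$ we have $c_J=N$.

\medskip
\noindent\textbf{Algorithm 2: unknown profile}
\begin{itemize}
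\item For $B=N,2N,4N,\dots$:
\begin{itemize}
\item Set $n_1=\dots=n_J=N$.
\item Start a fresh run of Algorithm 1. Interrupt it as soon as $D_jS_j>B$ for some $j$, before evaluating the kernel between the new instance--atom pairs or on a new row.
\item If the run returns $w$, \textbf{return} $w$.
\item If it was interrupted at a level $j\ge1$, set $n_j\leftarrow\lfloor n_j/2\rfloor$ and start a fresh run with the same $B$.
\item If it was interrupted at level $0$ or gave up, go to the next $B$.
\end{itemize}
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{A run with budget $B$ makes $O(J^2B)$ kernel evaluations.} For each $j<J$, there are at most $B$ evaluations between instances at level $j$ and atoms of Assistant $j$. The rows of the level-$J$ instances cost $ND_J\le B$, and they cover every pair that involves a level-$J$ update.

Halving and computing $r$ also need the pairs among instances updated at the levels $j<J$. Assistant $j$ contains stream $j$ in full. So the number of distinct instances in that stream is at most $\min\{D_j,S_j\}\le\sqrt B$, except for the last update before an interruption. These pairs therefore number at most $(J\sqrt B+1)^2$.

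\emph{A budget close to $Q$ suffices.} No instance reaches a level whose quota is zero. Hence there are at most $1+J(J+1)\le3J^2$ runs for each $B$. Put
\[
\Gamma=800J^3M2^\kappa/\beta^2,
\]
and let $B^*$ be the first budget that is at least $\min\{N^2,4\Gamma Q(m)\}$. Since $Q(m)\ge N$, we have $B^*\le8\Gamma Q(m)$. There are at most $J+1$ budgets up to $B^*$, and so at most $6J^3$ runs.

With probability at least $1-6J^3\cdot4\beta=9/10$, all these runs are accurate, and those with $n_j\ge N_j$ for all $j$ satisfy the conclusions of Lemma~\ref{lem:run}(ii). Assume this event. Every run ends, and any returned $w$ is correct.

Suppose that the budget $B^*$ is reached. We claim that $n_j\ge N_j$ holds for all $j$ in each of its runs. This is true for the first one. A run in which it is true does not give up, and has $D_jS_j\le\Gamma n_jc_j$ for $0\le j\le J$. If $B^*\ge N^2$, the run cannot be interrupted. Otherwise, by Lemma~\ref{lem:Q}(b), it can be interrupted only at a level with $n_j>2N_j$. Such a level has $j\ge1$, and halving its quota preserves $n_j\ge N_j$. This proves the claim, and shows that one of the runs with budget $B^*$ returns.

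The total number of kernel evaluations is $O(J^4B^*)=O(J^4\Gamma Q(m))$. We have $M,\lambda=O(J)$ and $2^\kappa=O(J^3)$, so this is $O(Q(m)\log^{17}N)$. The running time is polynomial by Lemma~\ref{lem:run}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Take $J=\lfloor\log_2(1/\gamma)\rfloor+1$ and $\beta=1/(100J)$. Then $N_J=0$ and $T=\Ot(\gamma^{-2})$. First suppose that we know $H\ge\sum_i1/m_i$. Use the quotas $n_j=\lfloor2^{-j}H\rfloor\ge N_j$ for $1\le j<J$, and $n_J=0$. Level $J$ is never reached, so the output has at most $T$ terms.

Consider a run that satisfies Lemma~\ref{lem:run}(ii). Let $A_j$ count all atoms ever added to Assistant $j$, with multiplicity. A block of length $2^b$ supplies $2^{b-h}$ atoms. By~\eqref{eq:h} and~\eqref{eq:XY},
\[
A_j\le\frac{M2^\kappa}{\delta_j}\sum_i\alpha_i\le\frac{M2^\kappa(2+10/\beta)}{\delta_j\gamma}=\Ot(2^j/\gamma).
\]
Each instance at level $j$ stores $\ip{\hat w_j}{z_i}$, and updates it and its flag at every refresh. A refresh adds at least one atom, and each atom is added once and removed at most once. So the instance costs $O(A_j+1)$ time at that level. Since $D_j=\Ot(2^{-j}H)$, all screening takes time $\Ot(H/\gamma)$. Halving takes time $\sum_b(T/2^b)\,O(4^b)=O(T^2)$, and maintaining $r$ takes time $O(T^2)$.

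If $H$ is unknown, try $H=N,2N,\dots,2^JN$, cutting off each run at the time bound just proved for its $H$. The first guess that is at least $\sum_i1/m_i$ is at most twice that sum. The failure probability is at most $(J+1)\beta+4\beta<1/10$.
\end{proof}

\section{Consequences for SVM training and learning}\label{sec:cons}

\subsection{Approximating the maximum margin}

\begin{corollary}\label{cor:svm}
Each of the following holds with probability at least $9/10$.
\begin{enumerate}
\item[(a)] Suppose that the data have margin profile $m$, and that $\rho=(1-\epsilon)m_1$ is given, where $0<\epsilon\le1$. Then Algorithm 2 attains margin greater than $\rho$ with $\epsilon^{-2}Q(m)\polylog N$ kernel evaluations.
\item[(b)] Let $\gamma>0$ be the maximum margin. Suppose that, for some $c>0$ and all $i>k$, the $i$-th smallest margin of the optimal unit vector is at least $\gamma+c(i-k)/N$. Then for every given $\rho\in[0,\gamma)$, however close to $\gamma$, Algorithm 2 attains margin greater than $\rho$ with $(Nk+N^{3/2}/c)\polylog N$ kernel evaluations.
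\end{enumerate}
\end{corollary}
\begin{proof}
For (a), Property~\ref{prop} holds with the profile $\epsilon m$. Apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:Q}(c). For (b), take the profile obtained by subtracting $\rho$ from the sorted optimal margins. It has $m_l\ge cl/(2N)$ for $l>2k$. Hence $b_i\le2k+2N/(c\sqrt i)$, and $Q\le2Nk+4N^{3/2}/c$.
\end{proof}

If $m$ is the profile of the optimal unit vector, part (a) gives a $(1-\epsilon)$-approximate hard-margin SVM. For fixed $\epsilon$, its bound is optimal up to logarithmic factors on the profiles covered by Theorem~\ref{thm:lower}.

The corollary also applies to nonseparable data under the squared hinge loss. By a standard reduction, minimizing $\frac12\|w\|^2+C\sum_i\max\{0,1-\ip w{z_i}\}^2$ is the hard-margin problem for the vectors $(z_i,e_i/\sqrt{2C})$, with $e_i$ orthonormal, which we rescale to norm at most $1$. The optimal margins there are proportional to $\max\{1,\ip{w^*}{z_i}\}$, where $w^*$ is the minimizer.

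\subsection{Learning under a margin condition}

\begin{corollary}\label{cor:learn}
Fix known constants $C\ge1$ and $\nu>0$. Suppose that $\|\phi\|\le1$, and that some unit vector $u$ satisfies $\Pr[\,y\ip u{\phi(x)}\le t\,]\le Ct^\nu$ for all $t>0$. From $\Ot(\epsilon^{-1-2/\nu})$ independent samples, one can compute with probability at least $4/5$ a kernel classifier of error at most $\epsilon$, in time
\[
\Ot\big(\epsilon^{-1-3/\nu}+\epsilon^{-4/\nu}\big).
\]
\end{corollary}
\begin{proof}
Draw $N$ samples, and put $\gamma=N^{-1/(2+\nu)}$, $\mu_i=\ip u{z_i}$ and $\xi_i=\max\{0,\gamma-\mu_i\}$. Then $\E\|\xi\|^2\le CN\gamma^{2+\nu}=C$. With probability at least $0.99$, we have $\|\xi\|^2\le100C$. In that case the unit vector along $(u,\xi)$ has margin at least $\max\{\mu_i,\gamma\}/(15\sqrt C)$ on $z_i'=(z_i,e_i)/\sqrt2$. Moreover,
\[
\E\sum_i\frac1{\max\{\mu_i,\gamma\}}\le N\Big(1+C\int_\gamma^1t^{\nu-2}\,dt\Big)=\Ot(N+\gamma^{-3}).
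\]
Apply Markov's inequality with failure probability $0.01$, and then Theorem~\ref{thm:time} to the $z_i'$, with $\rho=0$ and margin bound $\gamma/(15\sqrt C)$. We obtain separating coefficients $\alpha$ in time $\Ot(N/\gamma+\gamma^{-4})$.

The classifier $w=\sum_i\alpha_iz_i$ is correct on every sample with $\alpha_i=0$. It is determined by a list of at most $T=\Ot(\gamma^{-2})$ pairs of an index and a level. We now use the compression argument of~\cite{lw}. For a fixed list, the samples outside it are independent of its classifier. If that classifier has error at least $\epsilon'$, it is correct on all of them with probability at most $e^{-\epsilon'(N-T)}$. There are at most $(NJ+1)^T$ lists. So, with probability at least $0.99$, the error of $w$ is $\Ot(T/N)=\Ot(\gamma^\nu)$. Choose $N$ so that this is at most $\epsilon$.
\end{proof}

Under the same assumption, the predictor $u/\epsilon^{1/\nu}$ has hinge loss $O(\epsilon)$. The guarantee of~\cite{sbp} for the perceptron and the stochastic batch perceptron is then $\Ot(\epsilon^{-1-4/\nu})$. Corollary~\ref{cor:learn} has a smaller exponent for every $\nu$. When the margin has bounded density, so that $\nu=1$, it reduces the time from $\Ot(\epsilon^{-5})$ to $\Ot(\epsilon^{-4})$.

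\section{Conclusions}

For separation with a bounded black-box kernel, the margin profile determines the worst-case number of kernel evaluations up to logarithmic factors, provided that $N$ is large and the margins are below an absolute constant. A chain of lightweight Assistants attains this number with all overhead counted, and the saving over the classical bound is often polynomial. The Assistants are compressed copies of the Boss, and the Boss is trained on easy instances just often enough to keep them cheap to screen.

The results have limits. The logarithmic factors in our proof are large, and we make no claim about practical speed. The target margin is an input. We have not proved that Theorem~\ref{thm:time}, Corollary~\ref{cor:svm}(b) or Corollary~\ref{cor:learn} is optimal. The soft-margin SVM with the plain hinge loss, and networks whose features change during training, are not covered.

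\appendix
\section{Algorithm for halving}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
The argument follows~\cite{als,dm}. Let the list be $\zeta_1,\dots,\zeta_{2k}$, and put $v_a=(\zeta_{2a-1}-\zeta_{2a})/2$, so that $\|v_a\|\le1$. Start with $\psi_0=0$. For $a=1,\dots,k$, draw a sign $\sigma_a$ whose conditional mean is $-\ip{\psi_{a-1}}{v_a}/\lambda$, clipped to $[-1,1]$, and set $\psi_a=\psi_{a-1}+\sigma_av_a$. Keep $\zeta_{2a-1}$ if $\sigma_a=1$, and keep $\zeta_{2a}$ otherwise.

This takes time $O(k^2)$. The law of the signs is invariant under negating all of them, so each entry is kept with probability $1/2$. The left side of~\eqref{eq:halve} equals $2|\ip{\psi_k}{z_i}|$.

Let $E_a$ be the event that no clipping occurs in steps $1,\dots,a$. It is determined by $\sigma_1,\dots,\sigma_{a-1}$. We claim that for every vector $x$,
\[
\E\big[e^{\ip x{\psi_a}}\mathbf 1_{E_a}\big]\le e^{\lambda\|x\|^2/2}.
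\]
This is clear for $a=0$. For $a\ge1$, put $x'=x-\ip x{v_a}v_a/\lambda$. Hoeffding's lemma, applied to $\sigma_a$ conditionally on the past, gives
\[
\E\big[e^{\ip x{\psi_a}}\mathbf 1_{E_a}\big]\le e^{\ip x{v_a}^2/2}\ \E\big[e^{\ip{x'}{\psi_{a-1}}}\mathbf 1_{E_{a-1}}\big].
\]
Since $\lambda\ge1$, we have $\|x'\|^2\le\|x\|^2-\ip x{v_a}^2/\lambda$. The claim follows by induction.

Thus, for $\|x\|\le1$, the probability that $E_a$ holds and $|\ip x{\psi_a}|>\lambda$ is at most $2e^{-\lambda/2}$. Apply this with $x=v_{a+1}$ for each $a<k$ to bound the probability of a first clipping. Apply it with $a=k$ and $x=z_i$ for each $i$ to bound the final error. A union bound completes the proof.
\end{proof}

\end{document}
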